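# Few Point Forecasts Nearly Dominate Every Plan: Sharp Network-Independent Bounds for Application-Driven Linear Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Application-driven learning tunes the point forecasts fed to a deterministic planning model, hoping to recover the benefits of stochastic optimization. We determine how much $K$ forecasts can recover. We consider continuous plans for linear resources with complete recourse, located at the buses of an arbitrary network with bounded transfers. The planner combines $K$ nodal load forecasts, unrestricted in sign and size, using weights fixed in advance. With one load per bus, every target plan admits forecasts for which some optimal plan of the planner costs at most $9V/K^2$ more than the target, for every realization. In energy and reserve scheduling, $V$ is at most the target's reserve volume times the sum of the largest activation cost and the spillage penalty. The rate is optimal, even on one bus and in expectation. Equal weights give only order $1/K$, and forecasts confined to the range of possible loads can require $K$ proportional to the number of buses. If each bus depends on $d$ linear functions of the plan, the loss decays exponentially in $K/d$. In the assessment model of Dias Garcia et al., two fully penalized forecasts, computable by linear programming, remove the loss entirely.

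**Key words:** application-driven learning, point forecasts, stochastic programming, reserve deliverability, complete class theorems

## 1. Introduction

A planner facing uncertainty can change the optimization model or change the numbers fed into it. Stochastic programming takes the first route and requires a distribution. Application-driven learning, proposed by Dias Garcia, Street, Homem-de-Mello and Muñoz (2021), takes the second. It keeps a deterministic linear program and trains the forecasts on its right-hand side against the realized cost of the resulting plans.

The motivation comes from electricity markets. A realistic grid has thousands of uncertain loads, and schedules computed from a sample of them depend on the sample. Operators therefore prefer deterministic models, whose forecasts they bias by hand. Some have also added a few *deployment scenarios*, which are extra load vectors against which the scheduled reserves are redispatched (Van Caelenberg et al. 2026).

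Dias Garcia et al. prove that their estimator converges to the best forecast in a given family. This leaves open how good the best forecast is. If a few point forecasts cannot describe what matters about a high-dimensional uncertainty, no amount of training will close the gap to stochastic optimization. We show that, for the network models defined below, a number of forecasts that does not grow with the system is enough.

### 1.1. Gap in the literature

The closest result is due to Homem-de-Mello et al. (2024). For two-stage linear programs with fixed recourse and fixed costs, they show that one scenario, possibly outside the support, reproduces an optimal decision. As Schutte et al. (2025) point out, the argument needs every entry of the right-hand side to be adjustable. A load forecast cannot adjust line ratings or unit limits. For newsvendor networks, Er and Liu (2025) show that an optimal demand forecast may fail to exist, and they characterize when it does. In power systems, Dvorkin et al. (2018) and Morales et al. (2021) tune reserve requirements and net demand by bilevel optimization and measure the gains numerically.

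Allowing several forecasts is a natural remedy. Islip et al. (2025) and Schutte et al. (2025) learn small sets of scenarios and report good decisions. You et al. (2026) obtain guarantees under differentiability and local strong convexity, using one more scenario than a decision-relevant dimension. That dimension can grow with the network. Scenario reduction approximates a given distribution, either in a probability metric (Dupačová et al. 2003) or in a problem-dependent sense (Henrion and Römisch 2022, Bertsimas and Mundru 2023).

We know of no earlier sharp bound on the loss with $K$ forecasts that is uniform over networks, nor of one that holds for every realization.

### 1.2. Objective and contribution

Our objective is to find the worst-case loss from planning with $K$ point forecasts. The upper bounds assume continuous plans, linear resources with complete recourse, and a network with bounded transfers that the plan does not alter. Forecasts may take any value at every bus. Ties in the planning problem are resolved favorably, as in the bilevel model of Dias Garcia et al.; Remark 1 explains how to remove them.

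1. **A network-independent bound.** With one load per bus, every plan is dominated up to $9V/K^2$, for all realizations at once, by a plan induced by $K$ forecasts (Theorem 1). Here $V$ is the plan's flexible capacity weighted by a cost range. The same bound therefore applies to stochastic, risk-averse and robust optima, and to contextual policies (Corollary 1).

2. **An exponential bound.** Suppose each bus depends on at most $d$ linear functions of the plan. Then, for loads of any dimension, the loss decays as $(d/(d+1))^K$ (Theorem 2).

3. **Matching limits.** The order $K^{-2}$ is optimal. For weights fixed in advance, the exponent in Theorem 2 is asymptotically optimal as $d$ grows (Theorem 3). Equal weights give only order $1/K$ (Section 7). Forecasts within the range of possible loads can require $K$ proportional to the network size (Section 3).

4. **Exactness and algorithms.** In the assessment model of Dias Garcia et al., two forecasts that each carry the full imbalance penalties incur no loss (Theorem 4). Sections 5 and 6 give linear programming constructions.

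## 2. Application-Driven Planning with Several Forecasts

There are $n$ buses. Bus $v$ has net load $y_v\in\mathbb R^{\ell_v}$, with $\ell_v=1$ in a single-period model. A plan $z\in Z$ costs $c^\top z$. Given the plan, the resources at bus $v$ deliver a net output $s$ at cost

$$C_v(z,s)=\min_u\{q_v^\top u: W_vu\ge b_v-H_vz+F_vs\}.\tag{1}$$

A network is a set $P$ of feasible injection vectors together with a cost $\nu$. The total cost is

$$G(z,y)=c^\top z+\inf_{p\in P}\Big\{\nu(p)+\sum_v C_v(z,y_v+p_v)\Big\}.\tag{2}$$

The set $Z$ may couple the buses, and several buses may depend on the same plan variables.

Fix positive weights $w_1,\dots,w_K$ summing to one. Given forecasts $\hat y=(\hat y^1,\dots,\hat y^K)$, the *planning* problem is

$$\zeta(\hat y)=\operatorname*{argmin}_{z\in Z}G_p(z,\hat y),\qquad G_p(z,\hat y)=\sum_{k=1}^K w_k\,G(z,\hat y^k).\tag{3}$$

This has the form of a $K$-scenario program, but the forecasts are not samples and the weights are not estimated. When $P$ and $\nu$ are polyhedral, (3) is a fixed linear program with $\hat y$ only on its right-hand side. It is then an instance of the general planning model of Dias Garcia et al.

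A plan is *$w$-inducible* if it belongs to $\zeta(\hat y)$ for some $\hat y$. No restriction is placed on the sign or size of $\hat y$.

The *assessment* cost $G_a$ is given by (2) with the same resources and a possibly different network. That network may use AC power flow or reflect line outages.

**Definition.** A plan $\hat z$ *$\varepsilon$-dominates* $z^\circ$ if

$$c^\top\hat z+\sum_vC_v(\hat z,s_v)\le c^\top z^\circ+\sum_vC_v(z^\circ,s_v)+\varepsilon\quad\text{for all }s_1,\dots,s_n.$$

The plan $\hat z$ can copy whatever injections $z^\circ$ would use. Domination therefore implies

$$G_a(\hat z,y)\le G_a(z^\circ,y)+\varepsilon\quad\text{for every load } y \text{ and every assessment network.}\tag{4}$$

## 3. A Motivating Example

A hub with load $y_0=n$ is connected to $n\ge2$ wind farms by lines of rating 1. Farm $v$ produces $1-\xi_v$. Exactly one farm, chosen uniformly at random, trips, so $\xi$ is a random unit vector.

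Upward reserve $r_0\in[0,1]$ at the hub has price 1. Reserve $r_v\in[0,1]$ at a farm has price $1/(2K)$. Activation and spillage are free, and load shedding costs $M\ge n$. A farm's reserve cannot help elsewhere, because its line is already full. For $\xi\in[0,1]^n$,

$$G=r_0+\frac1{2K}\sum_{v\ge1}r_v+M\Big(y_0-n+\sum_{v\ge1}(\xi_v-r_v)_+-r_0\Big)_+.$$

Buying one unit at the hub covers every realization at cost 1.

Take any weights and any $K$ forecasts in the smallest box containing the possible loads, so that $y_0^k=n$ and $\xi^k\in[0,1]^n$. Every optimal plan then has $r_0=0$. Otherwise, for each forecast with an uncovered farm, raise the reserve at one such farm by a small $\delta$, and lower $r_0$ by $\delta$. No forecast's shortfall grows, and the cost falls by at least $\delta/2$.

With $r_0=0$, the true expected cost is

$$\sum_{v\ge1}\Big(\frac{r_v}{2K}+\frac Mn(1-r_v)\Big)\ge\frac n{2K}.$$

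Thus every method that samples, selects or averages scenarios needs $K=\Omega(n)$ in the worst case to come within a constant factor of the optimum. Yet the single forecast $\xi=0$, $y_0=n+1$ induces the plan of cost 1. It biases the one load that is known with certainty.

## 4. Approximation Results

We state the assumptions first and then the theorems. All proofs are in the Appendix.

**Assumption 1.** The set $Z$ is a nonempty polytope, and $C_v(z,s)$ is finite for all $v$, all $z\in Z$ and all $s$.

This is complete recourse. Penalized shedding and spillage at each bus are the usual way to obtain it.

**Assumption 2.** The planning network $P$ is nonempty and compact, and $\nu$ is continuous.

Finite line ratings give boundedness. The network need not be convex.

Suppose $\ell_v=1$ and fix a target plan $z^\circ$. The function $C_v(z^\circ,\cdot)$ is convex and piecewise linear. Denote its extreme slopes by $\lambda_v^-\le\lambda_v^+$. Between its two unbounded pieces lie finitely many segments, with slopes $a_{vj}\in(\lambda_v^-,\lambda_v^+)$ and lengths $r_{vj}$. Define

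$$R_v=\sum_jr_{vj},\qquad \Gamma_v=\max_ja_{vj}-\lambda_v^-,\qquad V(z^\circ)=\sum_v\Gamma_vR_v,$$

with $\Gamma_v=0$ if there are no such segments. The shedding penalty $\lambda_v^+$ is not a factor in $V$.

**Theorem 1.** *For every $K\ge1$ there are explicit weights $w$, depending only on $K$, with the following property. Suppose Assumptions 1 and 2 hold and $\ell_v=1$ for all $v$. Then every $z^\circ\in Z$ is $\varepsilon$-dominated by a $w$-inducible plan, where*

$$\varepsilon=\frac{9\,V(z^\circ)}{K^2}.$$

The construction does better for small $K$. The three weights $(\frac12,\frac14,\frac14)$ give $V/4$, eight weights give $V/16$, and nineteen give $V/64$.

For vector loads we use the profit of bus $v$ at price $\lambda$,

$$h_v(z,\lambda)=\sup_s\{\lambda^\top s-C_v(z,s)\}.\tag{5}$$

It is finite exactly on a polytope $\Lambda_v$ that does not depend on $z$ (Appendix A.1). Let

$$J_v(z^\circ)=\sup_\mu\Big\{\int h_v(z^\circ,\lambda)\,d\mu-h_v\Big(z^\circ,\int\lambda\,d\mu\Big)\Big\},$$

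where $\mu$ ranges over probability measures on $\Lambda_v$. This is the most the bus can gain from price volatility under the target plan.

**Theorem 2.** *For all $d,K\ge1$ there are explicit weights $w$, depending only on $d$ and $K$, with the following property. Suppose Assumptions 1 and 2 hold and each $C_v$ depends on $z$ only through a linear image $A_vz\in\mathbb R^d$. Then every $z^\circ\in Z$ is $\varepsilon$-dominated by a $w$-inducible plan, where*

$$\varepsilon=e^2\Big(\frac d{d+1}\Big)^K\sum_vJ_v(z^\circ).$$

Only the local dimension $d$ enters the rate. The plan itself may have $nd$ variables.

**Theorem 3.**

*(a) For every $K$ there is a one-bus system with a scalar random load whose stochastic optimum $z^\circ$ has $V(z^\circ)\le1$, and for which the following holds. For any $K$ weights, the expected cost of every inducible plan exceeds that of $z^\circ$ by at least $1/(128(K+1)^2)$.*

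*(b) For every $d\ge2$ and any $K$ weights $w$, there is a one-bus system with $d$ plan variables, a $d$-dimensional load, and a plan $z^\circ$ with $J(z^\circ)\le1$, for which the following holds. Every $w$-inducible plan costs at least $\frac1{d-1}\big(\frac{d-1}d\big)^K$ more than $z^\circ$ for some load.*

Part (a) applies even if the weights are learned. Part (b) shows that Theorem 2 needs a dependence on $d$, and that its exponent $(1+o(1))K/d$ is correct as $d\to\infty$.

Now let $x$ be a vector of features observed before planning.

**Corollary 1.** *Under the hypotheses of Theorem 1 or 2, let $\varepsilon(\cdot)$ be the corresponding bound. For every Borel policy $x\mapsto z^\circ(x)\in Z$ there are a Borel forecasting model $\Psi$ and a Borel selection $\hat z(x)\in\zeta(\Psi(x))$ such that*

$$G_a(\hat z(x),y)\le G_a(z^\circ(x),y)+\varepsilon(z^\circ(x))\quad\text{for all }x,y.$$

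No assumption on the data process is involved. Under any monotone, translation-equivariant criterion, such as the expectation, CVaR or the worst case, $\Psi$ loses at most $\sup_x\varepsilon(z^\circ(x))$ against the policy.

**Remark 1 (ties).** Dias Garcia et al. assume that $\zeta(\hat y)$ is always a singleton. In that case the plans above are the planner's only solutions. For a polyhedral network, this holds for all $c$ outside finitely many hyperplanes.

To see why, write (3) in standard form. The difference of two optimal solutions is a sign-conformal sum of circuits of the constraint matrix, each of zero cost. Up to scaling, there are finitely many circuits, and they do not depend on $\hat y$. A circuit that changes $z$ has zero cost only when $c$ lies in a hyperplane. Planning with a generic $c'$ near $c$ therefore removes all ties, and adds at most $\|c'-c\|\operatorname{diam}Z$ to the upper bounds.

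## 5. Solution Methodology

### 5.1. From prices to forecasts

Prices $\lambda_v^k\in\Lambda_v$ *support* a plan $\hat z$ if

$$\hat z\in\operatorname*{argmax}_{z\in Z}\Big\{\sum_v\sum_kw_kh_v(z,\lambda_v^k)-c^\top z\Big\}.\tag{6}$$

The network does not appear in (6). The following duality argument shows that forecasts can absorb it.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and the prices $\lambda^k_v$ support $\hat z$. Let $s_v^k$ attain $h_v(\hat z,\lambda_v^k)$ in (5), and set*

$$p^k\in\operatorname*{argmin}_{p\in P}\Big\{\nu(p)+\sum_v(\lambda_v^k)^\top p_v\Big\},\qquad\hat y^k=s^k-p^k.\tag{7}$$

*Then $\hat z\in\zeta(\hat y)$. Conversely, if $P=\{0\}$, every inducible plan is supported by some prices.*

Each bus can thus be shown its own distribution of prices. The only remaining link is that all these distributions must use the same weights. The proofs of Theorems 1 and 2 construct weights that every bus can regroup to suit itself.

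### 5.2. A polynomial-time method for expected cost

The general proof of domination uses a fixed point. If only expected cost matters, linear programs suffice, with a different scale in the bound.

**Proposition 1.** *Assume the setting of Theorem 1, with bounded polyhedral planning and assessment networks. Let $Y$ have finite support, and let $z^\circ\in Z$. Let $S_v$ be the random net output of bus $v$ under an optimal recourse for $z^\circ$, and let $\Omega_v=\max S_v-\min S_v$. In time polynomial in the input size and $K$, one can compute $\hat y$ and $\hat z\in\zeta(\hat y)$ with*

$$\mathbb E\,G_a(\hat z,Y)\le\mathbb E\,G_a(z^\circ,Y)+\frac9{K^2}\sum_v(\lambda_v^+-\lambda_v^-)\,\Omega_v.$$

The method has three steps:

1. Replace each $S_v$ by $K$ values $s_v^k$, using Lemma 3 of the Appendix.
2. Minimize $c^\top z+\sum_{v,k}w_kC_v(z,s_v^k)$ over $Z$, and record the dual prices.
3. Compute the forecasts from (7).

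## 6. Application to Energy and Reserve Scheduling

Unit $j$ has a setting point $g_j$ and reserves $r_j^{up},r_j^{dn}$, all with linear prices. They lie in

$$Z_j=\{g_j+r_j^{up}\le\bar g_j,\ \ g_j-r_j^{dn}\ge0,\ \ 0\le r_j^{up}\le\bar r_j^{up},\ \ 0\le r_j^{dn}\le\bar r_j^{dn}\}.$$

Let $Z$ be any nonempty polytope in $\prod_jZ_j$. It may, for example, require the setting points to meet an unbiased day-ahead load.

In real time, unit $j$ produces $u_j\in[g_j-r_j^{dn},g_j+r_j^{up}]$ at activation cost $a_j(u_j-g_j)$. Shedding and spillage are available at every bus, with penalties $\lambda^{LS},\lambda^{SP}\ge0$. We assume $0\le a_j\le\lambda^{LS}$. The network is a DC network with finite line ratings and $\nu=0$.

Assumptions 1 and 2 hold, $\Lambda_v=[-\lambda^{SP},\lambda^{LS}]$, and

$$h_v(z,\lambda)=\sum_{j\text{ at }v}\big[g_j\lambda+r_j^{up}(\lambda-a_j)_++r_j^{dn}(a_j-\lambda)_+\big].\tag{8}$$

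Theorem 1 bounds the loss against any target schedule by

$$\frac{9\,(\max_ja_j+\lambda^{SP})}{K^2}\sum_j(r_j^{up}+r_j^{dn}),$$

where the reserves are those of the target. The loss per megawatt of reserve is independent of the topology, the numbers of buses and units, and the shedding penalty.

**Proposition 2.** *If $Z=\prod_jZ_j$ and $K$ is fixed, the plan and forecasts of Theorem 1 can be computed in polynomial time.*

The assessment model of Dias Garcia et al. charges for the schedule and for imbalances, but not for activation. It is the case $a_j=0$. Write $Q(z,y)=G(z,y)-c^\top z$ for its imbalance cost.

**Theorem 4.** *In the model of this section, suppose all $a_j=0$. For every $z^\circ\in Z$ there are forecasts $\hat y^1,\hat y^2$ and a plan*

$$\hat z\in\operatorname*{argmin}_{z\in Z}\{c^\top z+Q(z,\hat y^1)+Q(z,\hat y^2)\}$$

*that $0$-dominates $z^\circ$. They are found by solving three linear programs.*

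These results give a way to train without bilevel optimization. First fit a feasible policy $z^\circ(x)$ by any method. Then convert its output into forecasts by Theorem 4 or Proposition 2. The conversion bound holds for every observation, in or out of sample.

## 7. Equally Weighted Forecasts: A Benchmark Model

The obvious choice of weights is $w_k=1/K$. It also gives a network-independent bound, but loses a factor of order $K$.

**Proposition 3.** *With equal weights, Theorem 1 holds with $\varepsilon=V(z^\circ)/K$. For every $K$ there are a one-bus system and a plan $z^\circ$ with $V(z^\circ)>0$ against which every plan inducible with equal weights loses at least $V(z^\circ)/(4K)$ in expectation.*

## 8. Conclusions

For continuous linear resources on a bounded network with one load per bus, $\Theta(\delta^{-1/2})$ point forecasts are necessary and sufficient, in the worst case, to match any plan up to $\delta V$. The number does not depend on the dimension of the uncertainty, and the guarantee holds for each realization. This requires forecasts that leave the range of possible loads.

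The results have limits. They concern the planning model (3), which holds $K$ copies of the network, and not a model with only zonal reserve requirements. The forecasts in (7) can be negative, and can be biased by amounts comparable to line ratings. Corollary 1 does not say that a prescribed parametric family contains a good forecasting model. Integer commitment and plans that alter the network are not covered. Finally, we do not know whether the plan of Theorem 1 can be computed in polynomial time for general $Z$ and variable $K$.

## Appendix A. Proofs of Theorems

The overall argument follows the complete class idea of Wald (1950): an undominated decision is a best response to some distribution. Here the distributions are over prices, and their weights are prescribed.

### A.1. Profit functions and proof of Lemma 1

Linear programming duality gives

$$h_v(z,\lambda)=\min\{\pi^\top(H_vz-b_v):W_v^\top\pi=q_v,\ F_v^\top\pi=\lambda,\ \pi\ge0\}.$$

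Hence $h_v(z,\cdot)$ is finite exactly on $\Lambda_v=\{F_v^\top\pi:W_v^\top\pi=q_v,\ \pi\ge0\}$, and there the supremum in (5) is attained. The set $\Lambda_v$ is bounded, because the finite polyhedral function $C_v(z,\cdot)$ is Lipschitz.

The function $h_v$ is concave in $z$ and polyhedral convex in $\lambda$. Basic solutions $\pi$ are bounded uniformly over $\Lambda_v$, so $h_v$ is uniformly Lipschitz in $z$. It is therefore continuous on $Z\times\Lambda_v$. By conjugacy,

$$C_v(z,s)=\max_{\lambda\in\Lambda_v}\{\lambda^\top s-h_v(z,\lambda)\}.\tag{9}$$

In the scalar case, $\Lambda_v=[\lambda_v^-,\lambda_v^+]$ and

$$h_v(z^\circ,\lambda)=\text{an affine function}+\sum_jr_{vj}(\lambda-a_{vj})_+.\tag{10}$$

**Proof of Lemma 1.** For all $z\in Z$ and $p\in P$, (9) and the choice of $p^k$ give

$$\begin{aligned}\nu(p)+\sum_vC_v(z,\hat y_v^k+p_v)&\ge\nu(p)+\sum_v\big[(\lambda_v^k)^\top(s_v^k-p_v^k+p_v)-h_v(z,\lambda_v^k)\big]\\&\ge\nu(p^k)+\sum_v\big[(\lambda_v^k)^\top s_v^k-h_v(z,\lambda_v^k)\big].\end{aligned}$$

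Both inequalities are equalities at $z=\hat z$, $p=p^k$. Thus

$$G_p(z,\hat y)\ge\text{constant}+c^\top z-\sum_{v,k}w_kh_v(z,\lambda_v^k),$$

with equality at $\hat z$. By (6), $\hat z$ minimizes the right-hand side, so it minimizes $G_p$.

Now let $P=\{0\}$. By (9), problem (3) is, up to a constant, the min–max problem for

$$c^\top z+\sum_{v,k}w_k\big[(\lambda_v^k)^\top\hat y_v^k-h_v(z,\lambda_v^k)\big].$$

This function is continuous and convex–concave on compact convex sets. By the minimax theorem, any optimal plan forms a saddle point with any max–min prices. This gives (6). ∎

### A.2. A fixed-point criterion

Fix $z^\circ$ and define

$$\Delta_v(z,\lambda)=h_v(z,\lambda)-h_v(z^\circ,\lambda),\qquad D(z)=c^\top(z-z^\circ)-\sum_v\min_{\lambda\in\Lambda_v}\Delta_v(z,\lambda).$$

By (9), $C_v(z,s)\le C_v(z^\circ,s)-\min_\lambda\Delta_v(z,\lambda)$ for every $s$. Hence **$z$ dominates $z^\circ$ with loss at most $D(z)$.**

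Let $\mathcal E$ be the set of pairs consisting of a plan and prices that support it. It is compact. Let $\mathcal M_v$ be the set of measures $\sum_kw_k\delta_{\lambda^k}$ with all $\lambda^k\in\Lambda_v$. The points $\lambda^k$ may coincide.

**Lemma 2.** *Suppose that for every $v$ and every $\eta>0$ there is a weakly continuous map $z\mapsto\mu_v^z\in\mathcal M_v$ with*

$$\int\Delta_v(z,\cdot)\,d\mu_v^z\le\min_\lambda\Delta_v(z,\lambda)+\varepsilon_v+\eta\quad\text{for all }z\in Z.\tag{11}$$

*Then some supported plan $\hat z$ has $D(\hat z)\le\sum_v\varepsilon_v$.*

**Proof.** The function $\Phi(z',z)=\sum_v\int h_v(z',\cdot)\,d\mu_v^z-c^\top z'$ is jointly continuous and concave in $z'$. The map $z\mapsto\operatorname{argmax}_{z'\in Z}\Phi(z',z)$ therefore has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\hat z$.

The atoms of the measures $\mu_v^{\hat z}$ support $\hat z$. The inequality $\Phi(\hat z,\hat z)\ge\Phi(z^\circ,\hat z)$ reads

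$$c^\top(\hat z-z^\circ)\le\sum_v\int\Delta_v(\hat z,\cdot)\,d\mu_v^{\hat z}.$$

With (11), this gives $D(\hat z)\le\sum_v\varepsilon_v+n\eta$. Let $\eta\to0$, using compactness of $\mathcal E$ and continuity of $D$. ∎

Only the measure has to vary continuously. The assignment of weights to its atoms may jump.

### A.3. Universal weights

We use the adaptive dyadic partitions of Birman and Solomyak (1967). Xu and Berger (2019) study approximation of a measure with prescribed weights. What we need is a single list of weights that is rate-optimal for all measures.

For $\tau>0$ and $j\ge0$, put

$$m_j=\min\{2^j,\ \lceil2^{-j}/\tau\rceil-1\}.$$

Starting from $[0,1]$, bisect exactly $m_j$ of the intervals of length $2^{-j}$, for $j=0,1,\dots$. This is possible because $m_0\le1$ and $m_{j+1}\le2m_j$. Let $w(\tau)$ list the lengths of the final intervals. Up to order, the list does not depend on which intervals were bisected.

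For every integer $L\ge0$, the number of entries is

$$1+\sum_jm_j\le2^L+2^{1-L}/\tau.$$

Take $\tau=9/K^2$. If $K\ge2$, choose $L\ge0$ with $K/3\le2^L\le2K/3$. The right-hand side is convex in $2^L$ and equals $K$ at both ends of this range, so it is at most $K$. If $K=1$, all $m_j$ vanish. Thus $w(9/K^2)$ has at most $K$ entries. Splitting entries if necessary gives the weights of Theorem 1.

Fix $\alpha<\beta$ and put $\Gamma=\beta-\alpha$. Let $q:[0,1]\to[\alpha,\infty)$ be nondecreasing. For an interval $I$ with endpoints $t<t'$, define

$$e_q(I)=\frac{|I|}{\Gamma}\Big(\min\{q(t'-),\beta\}-\min\{q(t+),\beta\}\Big).$$

Let $\mathcal P_\sigma(q)$ be the partition obtained from $[0,1]$ by repeatedly bisecting every interval with $e_q(I)>\sigma$. Let $q_\sigma$ replace $q$ by its average on each interval of this partition. The *law* of a function on $[0,1]$ means its distribution under Lebesgue measure.

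**Lemma 3.**

*(a) Every function that is constant on the intervals of $\mathcal P_\tau(q)$ has a law of the form $\sum_kw_k(\tau)\delta_{\lambda^k}$.*

*(b) Let $\phi(\lambda)$ be an affine function plus $\sum_jr_j(\lambda-a_j)_+$, with $r_j\ge0$ and $a_j\in[\alpha,\beta]$. Then*

$$0\le\int_0^1\phi(q)-\int_0^1\phi(q_\sigma)\le\sigma\,\Gamma\sum_jr_j.$$

*The same holds for averaging over any partition into intervals with $e_q(I)\le\sigma$.*

**Proof.** (a) The values of $e_q$ on the dyadic intervals of length $2^{-j}$ sum to at most $2^{-j}$. Fewer than $2^{-j}/\tau$ of them exceed $\tau$, so at most $m_j$ of these intervals are bisected. Going through $j=0,1,\dots$, bisect further intervals until exactly $m_j$ are bisected at level $j$. The result refines $\mathcal P_\tau(q)$ and has lengths $w(\tau)$.

(b) The lower bound is Jensen's inequality. Affine terms contribute nothing. Since $(\lambda-a)_+-(a-\lambda)_+$ is affine, it suffices to treat $\phi(\lambda)=(a-\lambda)_+$ with $a\in[\alpha,\beta]$.

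Averaging changes its integral only on an interval with $q(t+)<a<q(t'-)$. By monotonicity there is at most one such interval $I$. The change on it is at most

$$\int_I(a-q)_+\le|I|\,(a-q(t+))\le\Gamma e_q(I)\le\Gamma\sigma.\qquad∎$$

### A.4. Proof of Theorem 1

We verify (11) for the weights $w(\tau)$ with $\varepsilon_v=\tau\Gamma_vR_v$. Lemmas 1 and 2 then prove the theorem with $\tau=9/K^2$. The examples after the theorem correspond to $\tau=1/4$, $1/16$ and $1/64$.

Fix $v$ and $\eta>0$, and drop the index $v$. If $\Lambda$ is a point, there is nothing to prove.

*Step 1: a continuous distribution of nearly worst prices.* Give $\Lambda$ the probability density proportional to $\exp(-\kappa\Delta(z,\lambda))$, and let $q^z$ be its quantile function.

By uniform continuity, the set where $\Delta(z,\cdot)$ is within $\eta/4$ of its minimum has length at least some $\delta>0$ independent of $z$. The set where it exceeds the minimum by more than $\eta/2$ thus has probability at most $|\Lambda|e^{-\kappa\eta/4}/\delta$. Since $\Delta$ is bounded, a large $\kappa$ gives

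$$\int_0^1\Delta(z,q^z)\le\min_\lambda\Delta(z,\lambda)+\eta\quad\text{for all }z.\tag{12}$$

The density is jointly continuous and bounded away from zero. Hence each $q^z$ is continuous, and $z\mapsto q^z$ is continuous in the supremum norm.

If $R=0$, then $h(z^\circ,\cdot)$ is affine and $\Delta(z,\cdot)$ is convex. The point mass at the mean of $q^z$ then satisfies (11). Assume from now on that $R>0$, and take $\alpha=\lambda^-$ and $\beta=\max_ja_j$ in Section A.3.

*Step 2: continuous rounding.* The partition $\mathcal P_\tau(q^z)$ can jump as $z$ varies. We therefore average over the threshold:

$$\hat q^z=\frac1\eta\int_\tau^{\tau+\eta}q^z_\sigma\,d\sigma.$$

For $\sigma\ge\tau$, the partition $\mathcal P_\tau(q^z)$ refines $\mathcal P_\sigma(q^z)$. So $\hat q^z$ is constant on the intervals of $\mathcal P_\tau(q^z)$, and it takes values in $\Lambda$. By Lemma 3(a), its law $\mu^z$ belongs to $\mathcal M$.

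To check continuity, let $z_i\to z$. Only the finitely many dyadic intervals longer than $\tau$ can be bisected, and $e_{q^{z_i}}(I)\to e_{q^z}(I)$ for each of them. Except for finitely many $\sigma$, the partitions $\mathcal P_\sigma(q^{z_i})$ therefore eventually equal $\mathcal P_\sigma(q^z)$, and $q^{z_i}_\sigma\to q^z_\sigma$ in $L^1$. Dominated convergence gives $\hat q^{z_i}\to\hat q^z$ in $L^1$. Thus $\mu^z$ is weakly continuous in $z$.

*Step 3: the error.* Two applications of Jensen's inequality give

$$\int h(z,\hat q^z)\le\frac1\eta\int_\tau^{\tau+\eta}\!\!\int h(z,q^z_\sigma)\,d\sigma\le\int h(z,q^z).$$

For $\sigma\le\tau+\eta$, the function $q^z_\sigma$ has the same averages as $q^z$ on the intervals of $\mathcal P_{\tau+\eta}(q^z)$. So does $\hat q^z$. Jensen's inequality, (10) and Lemma 3(b) give

$$\int h(z^\circ,\hat q^z)\ge\int h(z^\circ,q^z_{\tau+\eta})\ge\int h(z^\circ,q^z)-(\tau+\eta)\Gamma R.$$

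Subtracting and using (12),

$$\int\Delta(z,\cdot)\,d\mu^z\le\min_\lambda\Delta(z,\lambda)+\tau\Gamma R+\eta(1+\Gamma R).$$

Since $\eta$ is arbitrary, (11) follows. ∎

### A.5. Proof of Theorem 2

*The weights.* We use a greedy integer sequence of the kind studied by Jones and Carlsson (2019). Set

$$T_0=0,\qquad t_k=\lfloor T_{k-1}/d\rfloor+1,\qquad T_k=T_{k-1}+t_k.$$

Any $d+1$ nonnegative integers with sum $T_k$ are the group sums of some partition of $t_1,\dots,t_k$. Indeed, $T_k\ge(d+1)(t_k-1)+1$, so one of the integers is at least $t_k$. Assign $t_k$ to it and use induction.

For $K\ge2d$, put $N=T_{K-d}+d$ and

$$w=(t_1,\dots,t_{K-d},1,\dots,1)/N,$$

with $d$ final ones. Since $T_d=d$ and $T_k\ge(1+1/d)T_{k-1}$,

$$\frac dN\le\Big(1+\frac1d\Big)^{2d-K}\le e^2\Big(\frac d{d+1}\Big)^K.\tag{13}$$

For $K<2d$, use equal weights.

*The measures.* Fix $v$ and $\eta>0$. Regard $\Delta_v$ as a continuous function on $A_vZ\times\Lambda_v$. Triangulate the polytope $A_vZ$, and choose a minimizer $\lambda(b)$ of $\Delta_v(b,\cdot)$ at each vertex $b$. By uniform continuity, we can take the triangulation so fine that $\lambda(b)$ is an $\eta$-minimizer throughout every simplex containing $b$.

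Order the vertices once and for all. Let $q^z$ take the values $\lambda(b)$ on consecutive subintervals of $[0,1]$ whose lengths are the barycentric coordinates of $A_vz$. This step function has at most $d+1$ pieces, satisfies (12), and is $L^1$-continuous in $z$.

Suppose $K\ge2d$. Cut $[0,1]$ into $N$ equal cells, and let $\hat q^z$ be the average of $q^z$ on each cell. It is also $L^1$-continuous in $z$. Mark exactly $d$ cells, including all those with a breakpoint of $q^z$ in their interior. Assign one of the $d$ final weights to each marked cell.

The other $T_{K-d}$ cells fall into at most $d+1$ classes on which $\hat q^z$ is constant. The partition property distributes the remaining weights exactly over these classes. Hence the law of $\hat q^z$ lies in $\mathcal M_v$.

Averaging does not increase $\int h_v(z,q^z)$. It decreases $\int h_v(z^\circ,q^z)$ by at most $J_v/N$ on each marked cell and changes nothing elsewhere. So (11) holds with $\varepsilon_v=dJ_v/N$, and (13) applies.

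If $K<2d$, use the point mass at the mean of $q^z$. It satisfies (11) with $\varepsilon_v=J_v\le e^2(d/(d+1))^KJ_v$. In both cases, Lemmas 1 and 2 finish the proof. ∎

### A.6. Proof of Theorem 3

**(a)** Let $N=4(K+1)$ and $\varphi(a)=(1-a)^2/2$. For $j=0,\dots,N-1$, technology $j$ has activation cost $j/N$ and capacity $z_j\in[0,1]$, bought at price $\varphi(j/N)$. Spillage is free. Shedding costs 1, and we view it as a technology with $a=1$ and price $\varphi(1)=0$. The load $Y$ is uniform on $[0,1]$.

For a plan $z$, let $a(s)$ be the marginal cost of serving load level $s$ in merit order. Then

$$\mathbb E\,G(z,Y)\ge\int_0^1\big[\varphi(a(s))+a(s)(1-s)\big]ds=\frac13+\frac12\int_0^1(a(s)-s)^2ds,\tag{14}$$

with equality if $\sum_jz_j\le1$. An optimal plan $z^\circ$ takes $a(s)$ to be the multiple of $1/N$ nearest to $s$. Its cost is $\frac13+\frac1{24N^2}$, and $V(z^\circ)\le1$.

Now let $z$ be induced by $K$ forecasts. They cut $(0,1)$ into at most $K+1$ open intervals. Suppose $a(\cdot)$ takes three values $a<a'<a''$ on one interval. The whole capacity of the middle technology then lies in that interval and is less than 1.

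Write $a'=\theta a+(1-\theta)a''$. For small $\delta$, replace $\theta\delta$ of the first technology and $(1-\theta)\delta$ of the third by $\delta$ of the second. Forecasts below the interval can keep their dispatch. Forecasts above it can make the same replacement at unchanged activation cost. By strict convexity of $\varphi$, the capacity cost falls. This contradicts optimality.

So $a(\cdot)$ takes at most $2K+2$ values. The mean squared distance from a uniform variable on $[0,1]$ to a set of $m$ points is at least $1/(12m^2)$. By (14), the loss is at least

$$\frac1{96(K+1)^2}-\frac1{384(K+1)^2}=\frac1{128(K+1)^2}.$$

**(b)** Let $\varepsilon=\frac1{d-1}(\frac{d-1}d)^K<1$. Take $Z=[0,1]^d$, $P=\{0\}$, $\nu=0$ and

$$C(z,s)=\min\Big\{u_0+\sum_{j=1}^du_j:\ u_0\ge0,\ \ u_0+2u_j\ge s_j,\ \ 0\le u_j\le z_j\Big\}.$$

Then $\Lambda=\{\lambda\ge0:\sum_j\lambda_j\le1\}$ and $h(z,\lambda)=\sum_jz_j(2\lambda_j-1)_+$. Take $z^\circ=(1,\dots,1)$. Since $0\le h\le1$, we have $J(z^\circ)\le1$.

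Consider prices $c_j>0$ with $\sum_jc_j=1-\varepsilon$. If $\hat z_j=0$, a load of 2 in coordinate $j$ and 0 elsewhere costs at least 2 under $\hat z$, and $2-\varepsilon$ under $z^\circ$. It therefore suffices to find $c$ for which every inducible plan has a zero coordinate.

Suppose instead that each such $c$ admits an inducible plan with all coordinates positive. By Lemma 1, this plan is supported, so $\sum_kw_k(2\lambda_j^k-1)_+\ge c_j$ for all $j$. The sets $B_j=\{k:\lambda_j^k>1/2\}$ are disjoint. Their total weights therefore satisfy

$$c_j\le w(B_j)\le c_j+\varepsilon.\tag{15}$$

Order the weights as $w_1\ge\dots\ge w_K$, and put $\Sigma_k=\sum_{i\ge k}w_i$. We claim that

$$(d-1)(w_k-\varepsilon)\le\Sigma_{k+1}\quad\text{for all }k.$$

If this fails, then $w_k>\varepsilon$ and $\Sigma_{k+1}<1-\varepsilon$. Choose $t$ with

$$\Sigma_{k+1}<(d-1)t<\min\{(d-1)(w_k-\varepsilon),\,1-\varepsilon\},$$

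and set $c_1=\dots=c_{d-1}=t$. By (15), each of $B_1,\dots,B_{d-1}$ has weight less than $w_k$, so these sets contain only indices above $k$. Their total weight is at least $(d-1)t>\Sigma_{k+1}$, which is impossible.

The claim is equivalent to

$$\Sigma_k+(d-1)\varepsilon\le\frac d{d-1}\big(\Sigma_{k+1}+(d-1)\varepsilon\big).$$

Iterating from $\Sigma_1=1$ to $\Sigma_{K+1}=0$ gives $1+(d-1)\varepsilon\le(\frac d{d-1})^K(d-1)\varepsilon=1$, a contradiction. ∎

### A.7. Proof of Theorem 4

Let $U_v(z)=\sum_{j\text{ at }v}(g_j+r_j^{up})$ and $L_v(z)=\sum_{j\text{ at }v}(g_j-r_j^{dn})$. By (8),

$$h_v(z,\lambda)=U_v(z)\,\lambda_+-L_v(z)\,(-\lambda)_+.$$

Let $\mathcal T$ be the triangle with vertices $(0,0)$, $(\lambda^{LS},0)$ and $(0,\lambda^{SP})$. Consider the bilinear game

$$\max_{z\in Z}\ \min_{(\alpha_v,\beta_v)_v\in\mathcal T^n}\ \sum_v\big[\alpha_vU_v(z-z^\circ)-\beta_vL_v(z-z^\circ)\big]-c^\top(z-z^\circ).$$

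One linear program, with its dual solution, yields a saddle point $(\hat z;\alpha,\beta)$. The value is nonnegative, because $z=z^\circ$ is feasible. Since $(\lambda_+,(-\lambda)_+)\in\mathcal T$ for all $\lambda\in\Lambda_v$, we get $D(\hat z)\le0$.

The planning problem in the theorem is (3) with $w=(\frac12,\frac12)$ and both penalties doubled. Doubling leaves the formula for $h_v$ unchanged and doubles $\Lambda_v$. In this model the prices $\lambda_v^1=2\alpha_v$ and $\lambda_v^2=-2\beta_v$ are admissible. They support $\hat z$ by the saddle property.

By Lemma 1, $\hat z$ is induced by

$$\hat y^1=U(\hat z)-p^1,\qquad\hat y^2=L(\hat z)-p^2,$$

where $p^1$ minimizes $\alpha^\top p$ and $p^2$ maximizes $\beta^\top p$ over $P$. ∎

### A.8. Remaining proofs

**Proof of Corollary 1.** The set $\mathcal E$ does not depend on $z^\circ$, and $D$ is jointly continuous in $(z,z^\circ)$. The preceding proofs show that $\min_{\mathcal E}D\le\varepsilon(z^\circ)$. The set of minimizers has a closed graph as a function of $z^\circ$. So do the sets from which $s^k$ and $p^k$ are chosen in Lemma 1, as functions of the plan and prices.

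A nonempty-valued correspondence with a closed graph in Euclidean space has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem. Compose these selections with $z^\circ(\cdot)$ and apply (4). ∎

**Proof of Proposition 1.** Apply Lemma 3 to the quantile function of $S_v$, with $\alpha=\min S_v$, $\beta=\max S_v$ and $\sigma=\tau=9/K^2$. A constant $S_v$ needs no rounding. The slope increments of $C_v(z,\cdot)$ total $\lambda_v^+-\lambda_v^-$. We therefore obtain values $s_v^k$ such that, for every $z$,

$$0\le\mathbb E\,C_v(z,S_v)-\sum_kw_kC_v(z,s_v^k)\le\tau(\lambda_v^+-\lambda_v^-)\Omega_v.$$

Let $\varepsilon$ be the sum of these upper bounds. Let $M(z)$ be the objective in step 2, and let $\hat z$ minimize it. Let $\bar\nu$ be the expected network cost under $z^\circ$. Copying the injections of $z^\circ$ gives

$$\mathbb E\,G_a(\hat z,Y)\le\bar\nu+M(\hat z)+\varepsilon\le\bar\nu+M(z^\circ)+\varepsilon\le\mathbb E\,G_a(z^\circ,Y)+\varepsilon.$$

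Step 2 is problem (3) with $P=\{0\}$, so its dual prices support $\hat z$. By Lemma 1, step 3 induces $\hat z$ on the actual planning network. The method uses only sorting, fewer than $K$ bisections per bus, and polynomially many linear programs of polynomial size. ∎

**Proof of Proposition 2.** Both (6) and $D$ separate over buses. Consider a bus with $m$ units. The hyperplanes $\lambda^k=a_j$ cut $\Lambda_v^K$ into at most $(m+1)^K$ boxes. By (8), on each box the objective of unit $j$ at any vertex of $Z_j$ is affine in the prices.

Each $Z_j\subset\mathbb R^3$ has a bounded number of vertices. Comparing their objective values gives $O(m)$ hyperplanes per box. The optimal faces of all units are constant on each of the $O(m^K)$ cells, of any dimension, of this arrangement. For fixed $K$, these cells can be enumerated in polynomial time.

For each cell, minimize the bus's term of $D$ over the product of the optimal faces. This is a linear program, because $\Delta_v(z,\cdot)$ attains its minimum at an endpoint of $\Lambda_v$ or at some $a_j$. The proof of Theorem 1, applied to this bus alone, shows that the best value is at most $9\Gamma_vR_v/K^2$. Combine the buses and apply (7). ∎

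**Proof of Proposition 3.** For the upper bound, replace Step 2 of Section A.4 by averaging $q^z$ over $K$ equal intervals. This operation is continuous, and each interval has $e_q(I)\le1/K$. Lemma 3(b) gives (11) with $\varepsilon_v=\Gamma_vR_v/K$.

For the lower bound, let $\delta=1/(2K)$. The load is 1 with probability $\delta$ and 0 otherwise. Shedding costs 1 and spillage is free. Technology $A$ has activation cost 0 and price $\delta$. Technology $B$ has activation cost $1/2$ and price $\delta/4$. Both capacities lie in $[0,1]$. The plan $z^\circ$ that buys one unit of $B$ has expected cost $3\delta/4$, and $V(z^\circ)=1/2$.

Suppose an induced plan has $z_B>0$ and $z_A<1$. Take a thin top slice of $B$'s capacity with no forecast in its interior. If no forecast uses the slice, dropping it lowers the cost. Otherwise, forecasts of total weight at least $1/K=2\delta$ use it. Replacing it by $A$ then changes the cost per unit by at most $\delta-\delta/4-\delta<0$.

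Hence $z_B=0$ or $z_A=1$. In either case the expected cost is at least $\delta$, so the loss is at least $\delta/4=V(z^\circ)/(4K)$. ∎
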